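# The Strength of Sequentially Lifted Cover Inequalities for the Robust Knapsack Problem

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Sequential up-lifting turns every minimal cover of a robust knapsack constraint into a facet in polynomial time. We determine, up to polylogarithmic factors, the worst-case integrality gap that remains when all these facets are added to the linear relaxation. For $n$ items and an integer budget $\Gamma$, it is $\sqrt n/\Gamma+\min\{\Gamma,n/\Gamma\}$. For polynomially bounded data, it is $\sqrt n/\Gamma+(n/\Gamma)^{1/3}$. The lower bounds persist when the integer hull of every scenario knapsack is added as well.

Keywords: Robust knapsack problem, Cover inequality, Lifting, Integrality gap

## 1. Introduction

In the model of Bertsimas and Sim [4], the robust knapsack problem (RKP) has the feasible set

$$S=\Big\{x\in\{0,1\}^n \;\Big|\; \sum_{j\in N}a_jx_j+\sum_{j\in U}d_jx_j\le b\ \text{ for all } U\subseteq N,\ |U|=\Gamma\Big\}. \tag{1}$$

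Here $N=\{1,\dots,n\}$, all data are nonnegative integers, $1\le\Gamma\le n$, and $a_j+d_j\le b$ for all $j$. Let $f(x)$ be the largest left-hand side in (1).

Park [9] wrote $S$ as a union of ordinary knapsack sets and deduced that a minimal cover inequality can be lifted sequentially to a facet of $\mathrm{conv}(S)$ in polynomial time. Robust covers were also studied by Klopfenstein and Nace [8]. Joung and Park [7] gave lifting and separation algorithms, bounds on the lifting coefficients, and computational results. Other relaxations were developed by Atamtürk [1] and compared by Joung, Oh and Lee [6]. To our knowledge, the worst-case strength of the lifted cover facets has not been determined.

In this paper, we determine how far any choice of covers and lifting orders can go. Let $Q$ consist of the points of $[0,1]^n$ that satisfy the rows of (1) and every inequality obtained from a minimal cover by sequential up-lifting. The *gap* of an instance is the largest ratio $\max_Q\pi x/\max_S\pi x$ over nonzero $\pi\ge0$. Let $\gamma(n,\Gamma)$ be the supremum of the gap over all instances, and $\gamma_c(n,\Gamma)$ its supremum over those with $b\le n^c$. Put

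$$\Psi=\frac{\sqrt n}{\Gamma}+\min\Big\{\Gamma,\frac n\Gamma\Big\},\qquad \Phi=\frac{\sqrt n}{\Gamma}+\Big(\frac n\Gamma\Big)^{1/3}.$$

**Theorem 1:** *Let $n\ge2$ and $1\le\Gamma\le n$ be integers, and fix $c\ge4$.*

*(i) $\Omega(\Psi/\log n)\le\gamma(n,\Gamma)\le O(\Psi\log^{5/2}n)$. If $\Gamma\ge\sqrt n$, then $n/(8\Gamma)\le\gamma(n,\Gamma)\le2n/\Gamma$.*

*(ii) $\Omega(\Phi/\log n)\le\gamma_c(n,\Gamma)\le O(\Phi\log^{5/2}n)$.*

*(iii) The lower bounds remain true if $x$ is also required to lie in the integer hull of each row of (1) and to satisfy $(x,b)\in\mathrm{conv}\{(y,t)\mid y\in\{0,1\}^n,\ t\ge f(y)\}$.*

For an ordinary knapsack, the linear relaxation alone has gap at most 2. For (RKP), all lifted cover facets together leave a gap of $n^{1/2+o(1)}$ for every fixed $\Gamma$. The dependence on the budget is not monotone: the exponent in (i) falls to $1/4$ at $\Gamma=n^{1/4}$ and returns to $1/2$ at $\Gamma=\sqrt n$.

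## 2. Lifted Cover Inequalities and Lower Bounds on the Gap

We begin with notation. We identify sets with their characteristic vectors, write $a(K)=\sum_{j\in K}a_j$, and write $K+j$ and $K-j$ for adding and deleting an item. A set $K$ is *feasible* if $f(K)\le b$. The *rank* $\mathrm{rk}(J)$ is the largest size of a feasible subset of $J$.

The disjunctive representation in [4, 9] rests on the identity

$$f(K)=\min_{\theta\ge0}\{\Gamma\theta+w^\theta(K)\},\qquad w_j^\theta=\max\{a_j,\ a_j+d_j-\theta\}. \tag{2}$$

We call $w_j^\theta$ the *weight at* $\theta$, and say that $K$ *fits at* $\theta$ if $\Gamma\theta+w^\theta(K)\le b$. For $|K|\ge\Gamma$, let $\theta(K)$ be the $\Gamma$-th largest deviation $d_j$ in $K$. The minimum in (2) is attained at every $\theta$ between $\theta(K)$ and the $(\Gamma+1)$-th largest deviation, which we take to be 0 if $|K|=\Gamma$.

Put $g_j=b-\Gamma(a_j+d_j)$. A set $K$ with $|K|\ge\Gamma$ is feasible if and only if

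$$a(K\setminus U)\le g(U)/\Gamma\quad\text{for all }U\subseteq K,\ |U|=\Gamma. \tag{3}$$

It suffices to check a set $U$ of $\Gamma$ largest deviations. Any set of at most $\Gamma$ items with $g_j\ge0$ is feasible.

**Definition 1:** *A minimal cover is an infeasible set $C$ whose proper subsets are feasible. Put $\alpha_j=1$ on $C$ and take the other items in any order. When $j$ is reached, put*

$$\alpha_j=|C|-1-\max\{\alpha(K)\mid K+j\text{ is feasible}\},$$

*where $K$ ranges over sets of items that already have coefficients. The result $\alpha x\le|C|-1$ is a lifted cover inequality.*

This is the procedure of [9]. The inequality is valid for $S$, and its coefficients are nonnegative integers. The next lemma lets us ignore all other constraints in our examples.

**Lemma 1:** *Consider an instance on a set $N'$, with $\Gamma\le|N'|\le n$, in which all sets of at most $\Gamma$ items are feasible. Suppose that $0<p\le1/2$ and that $(p,\dots,p)$ satisfies every lifted cover inequality. Then some instance with $n$ items and capacity $b+\Gamma f(N')$ has gap at least $p|N'|/\mathrm{rk}(N')$, even with the constraints of Theorem 1(iii).*

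**Proof.** Let $\Delta=f(N')$. Add $\Delta$ to every $d_j$ and $\Gamma\Delta$ to $b$. The feasible sets, and hence the lifted cover inequalities, do not change.

For $u\in U$, both $\{u\}$ and $N'-u$ satisfy the new row $U$. So $(\frac12,\dots,\frac12)$, and with it $(p,\dots,p)$, lies in the integer hull of that row. The new value of $f(N')$ is $(\Gamma+1)\Delta$, and $p(\Gamma+1)\Delta\le\Gamma\Delta$. A convex combination of $\emptyset$ and $N'$ therefore gives the last condition of (iii).

Finally, add items with $a_j=d_j=0$ until there are $n$. They affect neither the minimal covers nor the other coefficients. Take $\pi=1$ on $N'$, and $\pi_j=x_j=0$ on the new items. ■

In the first example, all minimal covers are too small for integer coefficients to be effective.

**Proposition 1:** *$\gamma(n,\Gamma)\ge\frac14\min\{\Gamma,\lfloor n/\Gamma\rfloor\}$, even with the constraints of Theorem 1(iii).*

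**Proof.** We may assume $\Gamma\ge2$. Let $t=\min\{\Gamma,\lfloor n/\Gamma\rfloor\}$ and $Z=\Gamma t+1$. Take $\Gamma$ classes of $t$ items. An item of class $i\in\{1,\dots,\Gamma\}$ has

$$a=Z^i,\qquad d=(t+1)(Z^\Gamma-Z^i),$$

and the capacity is $b=\Gamma(t+1)Z^\Gamma$. Thus $g=\Gamma tZ^i<Z^{i+1}$ in class $i$. By (3), a set is feasible exactly when at most $\Gamma-1$ of its items lie outside the last class that it meets. So the rank is less than $2\Gamma$, and every minimal cover has $\Gamma+1$ items.

Let $\alpha x\le\Gamma$ be a lifted cover inequality. List its support by class. Let $Y$ be the first $\Gamma-1$ items, and let $u$ be the class of the last of them. The support in classes $1,\dots,u$ is feasible, so its coefficients sum to at most $\Gamma$. Each later class is feasible together with $Y$, so its coefficients sum to at most 1. The total is at most $2\Gamma$, and Lemma 1 applies with $p=1/2$. ■

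The second example has large covers and exploits the sequential nature of the procedure.

**Proposition 2:** *$\gamma_4(n,\Gamma)=\Omega(\Phi/\log n)$, even with the constraints of Theorem 1(iii).*

**Proof.** Let $\kappa=\lceil1+\ln n\rceil$, and let $L$ be the largest integer with $400\Gamma\kappa L^2\min\{L,\Gamma\kappa\}\le n$. Then $L+1=\Omega(\Phi/\log n)$. Every gap is at least 1, so we may assume $L\ge1$. Put

$$\lambda=\min\{L,\Gamma\kappa\},\qquad M=20L,\qquad R=(20\Gamma-1)\kappa M.$$

Take $L$ classes of $\lambda R$ items, at most $n$ in all. An item of class $i\in\{1,\dots,L\}$ has

$$a=M+i,\qquad d=20\kappa M(L-i),$$

and the capacity is $b=RM+20\Gamma\kappa ML$.

We say "at $t$" when $\theta$ is the deviation of class $t$. At $t$, an item of class $i$ has weight $W_i^t=M+i+20\kappa M(t-i)^+$. The capacity $b-\Gamma\theta$ equals $r_t(M+t)$, where $r_t=R+\kappa Mt/(M+t)$. Since $M+t\le1.05M$,

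$$0.9\kappa\le r_{t+1}-r_t\le\kappa,\qquad \frac{W_i^t}{M+t}\ge1+18\kappa(t-i)^+. \tag{4}$$

Every set of at most $R/1.05$ items fits at 1, and the rank is at most $r_L\le1.003R$. Also $R\ge380\Gamma$.

Fix a lifted cover inequality $\alpha x\le\rho$ with cover $C$, so that $0.94R\le\rho\le1.003R$. We show that its coefficients sum to at most $30\lambda\rho$.

There are fewer than $\lfloor R/1.05\rfloor$ items with $\alpha_j\ge2$, since that many would violate validity. They therefore form a feasible set and contribute at most $\rho$. It remains to count the *unit items*, those with $\alpha_j=1$.

Call a feasible subset $K$ of the support a *root* if $\alpha(K)=\rho$. Adding an item of $C\setminus K$ to a root makes it infeasible, so $|K|\ge0.94R$. Hence every root contains at least $0.8R$ unit items.

Call class $i$ *low* if $r_i\le\rho-\kappa$, and *high* if $r_i\ge\rho+1$. At most three classes are neither, and they contain at most $3\lambda R$ items.

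*Step 1: the high classes contain at most $24\lambda\rho$ unit items.* Let $i_0$ be the first high class. If $i\ge i_0$ and $0\le i'-i\le(i-i_0)/(23\Gamma)$, then (4) and $\rho+1\le20\Gamma\kappa M$ give

$$(\rho+1)(i'-i)\le0.9\kappa M(i-i_0)\le(r_i-\rho-1)(M+i).$$

So any $\rho+1$ items from classes $i,\dots,i'$ fit at $i$, and these classes contain at most $\rho$ unit items. The high classes are covered by at most $\min\{L,\,2+24\Gamma\ln L\}\le24\lambda$ such ranges.

*Step 2: if a root $K$ contains a unit item $j$ of a low class $i$, then $K$ has at least $\Gamma$ items in classes $1,\dots,i$.* List $C$ by class. Let its $(\Gamma+1)$-th item lie in class $t_0$ and its first item in class $t_0-e$. By the description of the minimizers in (2), every $\rho$-subset of $C$ fits at $t_0$. Thus $\rho+18\kappa e\le r_{t_0}$, and (4) gives

$$t_0-i\ge18e+1. \tag{5}$$

In particular, $C$ meets no low class. Suppose now that the $\Gamma$-th item of $K$ lies in a class $t>i$. Then $K$ fits at $t$.

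First let $t\le t_0$. By (5), each item of $C$ weighs at most $1.05M+20\kappa M(t-i)/18$ at $t$, which is at most $W_i^t/2$. At least two items of $C$ lie outside $K$. Replacing $j$ by them gives a feasible set of value $\rho+1$, a contradiction.

Next let $t>t_0$. Exchanging an item $v$ of class $y$ into a $\rho$-subset of $C$ shows that $\alpha_v\le\lceil W_y^{t_0}/(M+t_0)\rceil$. For $y<t_0$,

$$\frac{W_y^t}{M+t}-\frac{W_y^{t_0}}{M+t_0}=\frac{(20\kappa M-1)(M+y)(t-t_0)}{(M+t)(M+t_0)}\ge1,$$

so $\alpha_v\le W_y^t/(M+t)$. In the classes $y\ge t_0$, all coefficients are at most 2. At most one equals 2, since any two of these items outside $C$ can replace three items of a $\rho$-subset of $C$. Summing over $K$ and applying (4) to $j$, we obtain the contradiction

$$\rho=\alpha(K)\le1+r_t-18\kappa(t-i)\le1+r_i-17\kappa<\rho.$$

*Step 3: the low classes contain at most $2\kappa M$ unit items.* Let these classes be $1,\dots,\ell$. We show by downward induction on $y$ that class $y$ has at most $2M/(\ell+1-y)$ unit items. These bounds sum to at most $2\kappa M$.

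Suppose class $y$ has a unit item. Among the unit items in classes $1,\dots,y$, let $j$ be the one lifted first. Its lifting problem supplies a root $K$ in which $j$ is the only unit item from these classes. By Step 2, $K$ fits at some $t\le y$. By induction, $K$ has at least $0.8R-1-2\kappa M\ge2M$ unit items in classes beyond $\ell$.

Let $u=\lceil1.05M/(\ell+1-y)\rceil$. If class $y$ had $u+2$ unit items, we could replace $u$ unit items of $K$ in classes beyond $\ell$ by $u+1$ unit items of class $y$. The weight at $t$ would change by at most $M+y-u(\ell+1-y)\le0$, while the value would rise to $\rho+1$. So class $y$ has at most $u+1\le2M/(\ell+1-y)$ unit items.

Altogether, the coefficients sum to at most $\rho+3\lambda R+24\lambda\rho+2\kappa M\le30\lambda\rho$. Lemma 1 with $p=1/(30\lambda)$ gives a gap of at least $L/31$. The resulting capacity is at most $3n^2+4n^3\le n^4$. ■

## 3. Liftable Sets and Upper Bounds on the Gap

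Our aim is to bound $x(J)$ in terms of $\mathrm{rk}(J)$ for $x\in Q$. We do this first for nearly identical items, then for items of comparable size, and finally for arbitrary sets.

**Definition 2:** *A set $T$ is tight if it contains a minimal cover of size $\mathrm{rk}(T)+1$. It is liftable if some lifted cover inequality has its cover in $T$ and has $\alpha_j\ge1$ on $T$. A vector $x\in[0,1]^n$ is admissible on $J$ if $x(T)\le\mathrm{rk}(T)$ for every liftable $T\subseteq J$.*

By validity, liftable sets are tight, and every $x\in Q$ is admissible on $N$. Part (a) of the next lemma is the classical argument for extended covers [2], whose robust version appears in [8].

**Lemma 2:** *Let $C\subseteq T$ be a minimal cover with $k+1$ items. Each of the following conditions makes $T$ liftable.*

*(a) $K-j+i$ is feasible whenever $K\subseteq T$ is feasible, $j\in K\setminus C$ and $i\in C\setminus K$.*

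*(b) $\mathrm{rk}(T)=k$, and each $j\in T\setminus C$ is feasible with some $k-1$ items of $C$.*

*(c) $\mathrm{rk}(T)=k$, and there are $v\notin T$ and $1\le h\le k$ as follows. The item $v$ is feasible with some $h$ items of $C$ but with no $h+1$ items of $T$. Each $j\in T\setminus C$ is feasible with $v$ and some $h-1$ items of $C$.*

**Proof.** In (a), lift $T\setminus C$ first. If $j$ received coefficient 0, some feasible $K\subseteq T$ containing $j$ would have value $k$. Exchanging $j$ for an item of $C\setminus K$ would give value $k+1$.

In (b), use the same order. By induction, each lifting problem has optimum $k-1$ and gives coefficient 1. In (c), first lift $v$, which receives $k-h$, and then $T\setminus C$. Again each of these lifting problems has optimum $k-1$. ■

**Lemma 3:** *Let $x$ be admissible on $J$, and let $B,Y,H\subseteq J$.*

*(a) If $B$ is infeasible and disjoint from $Y$, and $a_j\ge a_i$, $g_j\le g_i$ for all $i\in B$, $j\in Y$, then $x(Y)\le\mathrm{rk}(B)$.*

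*(b) If $\mathrm{rk}(Y)\le k$ and all $k$-subsets of $Y$ are feasible, then $x(Y)\le k$.*

*(c) Let $Y\subseteq H$, $k\ge1$ and $\mathrm{rk}(Y)\le k<\mathrm{rk}(H)$. Suppose that every feasible $(k+1)$-set $K\subseteq H$ stays feasible when any two of its items are replaced by any one item of $Y\setminus K$. Then $x(Y)\le k$.*

**Proof.** In (a), the items of $Y$ are at least as heavy as those of $B$ at every $\theta$, so Lemma 2(a) applies to any minimal cover in $B$. Part (b) is trivial if $|Y|\le k$, and otherwise follows from Lemma 2(b).

For (c), extend $Y$ to a maximal subset $Y'$ of $H$ of rank at most $k$. There are $m\in H\setminus Y'$ and a $k$-set $K'\subseteq Y'$ with $K'+m$ feasible. If $Y\subseteq K'$, we are done. Otherwise choose $v\in Y\setminus K'$. The set $K'-i+j$ is feasible for all $i\in K'$ and $j\in Y\setminus K'$. Hence $K'+v$ is a minimal cover, and Lemma 2(b) applies to $K'\cup Y$. ■

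For disjoint sets, write $B\prec B'$ if $a_i\le a_j$ and $g_i\le g_j$ for all $i\in B$, $j\in B'$. This implies $d_i\ge d_j$.

**Lemma 4:** *Let $x$ be admissible on $J$, let $r\ge\mathrm{rk}(J)$ be an integer, and let $\mu>0$. If $x(J)\ge L(\mu+2r+2)$, then $J$ contains sets $B_1\prec\dots\prec B_L$ with $x(B_t)\ge\mu$ for all $t$.*

**Proof.** Sort $J$ by increasing $a_j$, and cut off $L$ consecutive groups with $x$-values in $[\mu+2r+1,\mu+2r+2)$. From group $t$, remove the $r+1$ items of largest $g_j$. They form an infeasible set; let $h_t$ be their least $g_j$. Also remove from group $t$ the items with $g_j\le\max_{u<t}h_u$. By Lemma 3(a), these have $x$-value at most $r$. Let $B_t$ be what remains. ■

**Lemma 5:** *Every nonempty set $B$ splits into a single item and three parts with the following property. If $K$ lies in one part and $|K|\ge\Gamma$, then some $m\in B\setminus K$ satisfies*

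$$f(K-i+m)\le f(K)\ \text{ for all }i\in K,\qquad f(K+m)\le f(K)+\max_{j\in B}a_j.$$

**Proof.** Take one item for each componentwise minimal pair $(a_j,a_j+d_j)$ in $B$. List these items as $v_1,\dots,v_q$ with $a_j$ increasing, so that $a_j+d_j$ and $d_j$ decrease. The single item is $v_q$. The parts are the unlisted items, the $v_t$ with odd $t<q$, and the $v_t$ with even $t<q$.

If $K$ lies in the first part, let $\theta=\theta(K)$ and let $m$ be a listed item of least weight at $\theta$. Otherwise let $v_t$ be the $\Gamma$-th item of $K$, and put $m=v_{t+1}$ and $\theta=d_m$. In both cases $\theta$ attains the minimum in (2) for $K$, and $m\notin K$ is a lightest item of $B$ at $\theta$. Since $\theta=d_v$ for some $v\in B$, we also have $w_m^\theta\le a_v$. Both inequalities follow from (2). ■

For $z>0$, a *$z$-cell* is a set of items with $a_j\ge z$ and $g_j\ge0$ on which $a_j$ varies by at most $z/8$ and $g_j$ by at most $\Gamma z/8$.

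**Lemma 6:** *Let $x$ be admissible on a $z$-cell $H$ of rank $k$. If $\Gamma\ge2$, or if all pairs in $H$ are feasible, then $x(H)\le26k$.*

**Proof.** By Lemma 3(b), we may assume $k\ge\max\{3,\Gamma+1\}$. The deviations in $H$ vary by at most $z/4$. So when $\theta$ is one of them, all weights in $H$ are within a factor $11/8$. In a feasible $k$-subset of $H$, we may therefore replace any two items by one item of $H$, or any three by two.

By Lemma 3(c), every subset of $H$ of rank less than $k$ has $x$-value at most $k-1$. If $P\subseteq H$ contains no minimal cover of size $k+1$, then its three parts from Lemma 5 have rank less than $k$. Indeed, a feasible $k$-set $K$ in one part would give such a cover $K+m$. In that case $x(P)\le3k$.

Suppose $x(H)>26k$. Lemma 4 gives $B\prec B'$ in $H$ with $x(B),x(B')\ge10k$. Let $v\in B'$ have the largest $a_v$. Apply Lemma 5 to $B$. Some part $P$ has $x(P)>3k$, so it contains a minimal cover of size $k+1$. If $v$ were feasible with no $k-1$ items of $P$, then Lemma 2(c) with $h=k-2$ would give $x(P)\le k$.

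Hence $K+v$ is feasible for some $K\subseteq P$ with $|K|=k-1\ge\Gamma$. Take $m$ from Lemma 5. We have $f(Y+j)=f(Y)+a_j$ whenever $Y\subseteq B$, $|Y|\ge\Gamma$ and $j\in B'$. It follows that $K+m+v$ is a minimal cover and that $K+j$ is feasible for every $j\in B'$. Lemma 2(b) gives $x(B')\le k$, a contradiction. ■

Let $s\in\{\Gamma,2\Gamma,4\Gamma,\dots\}$. An *$(s,z)$-box* is a set of items with $z\le a_j<2z$ and

$$a_j\le g_j<2sa_j\ \text{ if }s=\Gamma,\qquad sa_j\le g_j<2sa_j\ \text{ if }s\ge2\Gamma.$$

Averaging (3) over $U$ shows that a feasible set with $|K|\ge\Gamma$ satisfies

$$(|K|-\Gamma)\,a(K)\le g(K). \tag{6}$$

So a box has rank less than $3s$. By (3), its tight subsets have rank at least $s/2$. A box splits into at most $256s/\Gamma$ cells. Thus, if $\Gamma\ge2$ and $x$ is admissible on a box $D$,

$$x(D)=O(s^2/\Gamma). \tag{7}$$

For large $\Gamma$, we need a sharper estimate.

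**Proposition 3:** *If $\Gamma\ge2$ and $x$ is admissible on an $(s,z)$-box $D$, then $x(D)=O(s\Phi\sqrt{\log n})$.*

**Proof.** If $s=\Gamma$, $s>n$ or $\Gamma<64$, this follows from (7) and $x(D)\le n$. In the remaining case we show that, for $0<p\le1$, the set $D_p=\{j\in D\mid x_j\ge p\}$ satisfies

$$x(D_p)=O\big(s(1+s/\Gamma^2)\,p^{-1}\log n\big). \tag{8}$$

Since $x(D)\le np+x(D_p)$, a suitable $p$ then gives $x(D)=O\big((\sqrt s+s/\Gamma)\sqrt{n\log n}\big)$. This suffices if $s\ge\Gamma^2$. If $s<\Gamma^2$, we combine it with (7), using

$$\min\{s^2/\Gamma,\ \sqrt{sn\log n}\}\le s\,(n\log n/\Gamma)^{1/3}.$$

Apply Lemma 4 to $D_p$ with $r=3s$, $\mu=700s$ and $L$ as large as possible. Call the resulting sets *blocks*. Define the *width* of a block as

$$\ln(\max a_j/\min a_j)+\ln(\max g_j/\min g_j).$$

The widths sum to at most $\ln8$. By Lemma 6, no block is a union of eight cells. So $g_j$ varies by more than $\Gamma z/8$ on each block, and each width exceeds $\Gamma/(32s)$.

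Sort the blocks into $O(\log n)$ groups, each with widths in some range $(\delta/2,\delta]$. Split each group into $O(1+s/\Gamma^2)$ subgroups, within which $\ln\min g_j$ varies by at most $\Gamma\delta$. To prove (8), it suffices to show that a subgroup $B_0\prec\dots\prec B_q$ has $q=O(1/p)$. We may assume $q\ge50$, so that $\Gamma/(32s)\le\delta\le0.1$. Put

$$A_t=\ln\min_{j\in B_t}a_j,\qquad G_t=\ln\min_{j\in B_t}g_j,\qquad F_t=G_t-A_t.$$

The sum $A_t+G_t$ grows by at least $\delta/2$ from each block to the next.

*Step 1: $F_t\le F_0+100\delta$ for all $t$.* Suppose not. Then $G_t>G_0+100\delta$. Let $\eta=\delta sz/\Gamma\ge z/32$. At $\theta=d_v$ with $v\in B_t$, an item $j\in B_0$ has weight

$$a_v+(g_v-g_j)/\Gamma\ge99\eta>2z.$$

At such a $\theta$, the items of $B_0$ are at least as heavy as all items of $B_t$, and their weights differ by at most $4\eta$.

Let $u,u'$ be the two items of $B_0$ with largest $g_j$. Choose an inclusion-minimal $T\subseteq B_t$ for which $C=T+u+u'$ is infeasible, and put $k=|C|-1\ge\Gamma$. Let $i\in T$ have the least deviation. The set $C-i$ fits at $\theta(C-i)$, which is the deviation of an item of $T$. There $i$ has weight $a_i\le64\eta$. Comparing weights shows that $C-u$, $C-u'$ and $T+j$ are feasible for every $j\in B_0$. In particular, $C$ is a minimal cover.

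Suppose that $K\subseteq B_0\cup T$ is feasible and $|K|=k+1$. If $K$ had fewer than $\Gamma$ items in $B_0$, then $C$ would consist of $k+1$ lightest items of $B_0\cup T$ at $\theta(K)$, and would be feasible. So $K$ has at least $\Gamma$ items in $B_0$, and (3) gives $k+1-\Gamma\le e^{F_0+\delta}$. On the other hand, $C$ violates (3), so

$$(k+1-\Gamma)e^{A_t+\delta}>\frac{(\Gamma-2)e^{G_t}+2e^{G_0}}{\Gamma}\ge(1-2\delta)e^{G_t}\ge e^{G_t-3\delta}.$$

These bounds give $F_t<F_0+5\delta$, which is false. Thus $\mathrm{rk}(B_0\cup T)=k$. Lemma 2(b) now gives $x(B_0)\le3s$, a contradiction.

*Step 2: $q=O(1/p)$.* Define $k$ anew by $k+1=\Gamma+\lfloor e^{F_0-\delta}\rfloor$. Since $e^{F_0}\ge s$ and $s\delta\ge2$,

$$k+1-\Gamma\ge e^{F_0-2\delta}\ge s/2.$$

By (3), all subsets of $B_0$ with at most $k+1$ items are feasible. As $B_0$ is infeasible, $k<\mathrm{rk}(B_0)<3s$. Form $Y$ by taking $\lfloor s/4\rfloor$ items from each of $B_{1000},B_{2000},\dots$.

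List a feasible $(k+1)$-set $K\subseteq B_0\cup Y$ by block, and let $U$ be its first $\Gamma$ items. Suppose the last item of $U$ lies in $B_t$ with $t>0$. Then at least half of $K\setminus U$ lies in blocks of index at least $t'=t+1000$. By (3) and the arithmetic–geometric mean inequality,

$$\begin{aligned}F_0-2\delta&\le\delta+G_t-\tfrac12(A_t+A_{t'})\\&=\delta+\tfrac14(3F_t+F_{t'})-\tfrac14(A_{t'}+G_{t'}-A_t-G_t)\le F_0+101\delta-125\delta,\end{aligned}$$

which is impossible. So every such $K$ has at least $\Gamma$ items in $B_0$, and in particular $\mathrm{rk}(Y)\le k$. At $\theta(K)$, the items of $Y$ weigh less than $2z$, while all items weigh at least $z$. Lemma 3(c) with $H=B_0\cup Y$ gives

$$\lfloor q/1000\rfloor\,\lfloor s/4\rfloor\,p\le x(Y)\le3s.$$

Hence $q=O(1/p)$. ■

We can now treat arbitrary sets.

**Proposition 4:** *Let $x\in Q$, and let $\mathrm{rk}(J)\le r$ for an integer $1\le r\le2n$. Then $x(J)=O(r(\Gamma+\Phi)\log^{3/2}n)$. If $b\le n^c$ for a fixed $c$, then $x(J)=O(r\Phi\log^{3/2}n)$.*

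**Proof.** First consider the items of $J$ with $g_j<0$. Their feasible sets have fewer than $\Gamma$ items, and on sets of this size $f=a+d$. If there are more than $r$ such items, take a minimal cover among the $r+1$ with least $a_j+d_j$. Lemma 2(a) applies to this cover together with all the remaining ones. So these items have $x$-value at most $2r+1$.

If $r<\Gamma$, then $J$ has at most $r$ other items. So assume $r\ge\Gamma$. By (6) and Lemma 3(b), the items with $0\le g_j<a_j$ have $x$-value at most $\Gamma$.

Associate the interval $[a_j,g_j]$ with each remaining item. By (3), no $\Gamma+1$ items with pairwise disjoint intervals are feasible. Hence

$$x(Y)\le\Gamma\quad\text{if the intervals of }Y\text{ are pairwise disjoint.} \tag{9}$$

We use two standard facts about finite families of intervals [5]. If no point lies in more than $q$ of them, they split into $q$ pairwise disjoint families. If no $q+1$ of them are pairwise disjoint, then $q$ points meet them all.

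*Items with $g_j\ge2ra_j$.* By (3), for each $y\ge0$ at most $r$ items of $J$ satisfy $a_j\le y$ and $g_j\ge ry$. So at most $r$ of the present items have $a_j$ in any range $(y/2,y]$, and at most $r$ have $a_j=0$. If $b\le n^c$, there are only $O(r\log n)$ of them. In general, a point $y$ lies in at most $r$ of their intervals with $a_j\le y/r$, and in at most $r\lceil\log_2r\rceil$ others. By (9), their $x$-value is $O(\Gamma r\log n)$.

The other items satisfy $a_j\le g_j<2ra_j$. They split into $(s,z)$-boxes with $s<2r$ and $z$ a power of 2.

*The case $\Gamma=1$.* Discard the items with $x_j<r/\sqrt n$, whose $x$-value is at most $r\sqrt n$. By (9), the rest split into at most $\sqrt n/r$ groups, each with a point $y$ common to all its intervals. Within a group, all pairs are feasible and $y/(2r)<a_j\le y$. So a group splits into $O(r\log n)$ cells. Lemma 6 gives a total $x$-value of $O(r\sqrt n\log n)$, as required.

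*The case $\Gamma\ge2$.* If $b\le n^c$, there are $O(\log n)$ boxes for each $s$. Summing Proposition 3 over them gives the second claim.

For general $b$, split the nonempty boxes with a given $s$ into $O(\log n)$ sequences $D_1,\dots,D_q$ whose parameters satisfy $z_{u+1}\ge4sz_u$. It suffices to show that each sequence has $x$-value $O(s\Gamma+s\Phi\sqrt{\log n})$. If $u<u'$, then $g_i<a_j$ for all $i\in D_u$ and $j\in D_{u'}$. Thus $D_1\prec\dots\prec D_q$, and a feasible subset of the sequence has at most $\Gamma-1$ items outside the last box that it meets.

Let $\beta s$ be our bound for admissible vectors on a box. We have $\beta=O(\Phi\sqrt{\log n})$, and by (7) we may take $\beta=O(1)$ if $s=\Gamma$. This bounds $x(D_q)$. For $u<q$, let $p_u=\max_{j\in D_u}x_j$, so that $\sum p_u\le\Gamma$ by (9). Let $T_u$ be a tight subset of $D_u$ of largest $x$-value $\mu_u$. If there is none, put $T_u=\emptyset$ and $\mu_u=0$. We claim that

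$$x(D_u)\le3sp_u+2\beta\mu_u. \tag{10}$$

We may assume $|D_u|>3s$. The $3s+1$ items of largest $x_j$ contain a minimal cover, which is tight and has more than $s/2$ items. So after deleting the $3s$ largest, every remaining item has $x_j\le2\mu_u/s$. If $\mu_u=0$, this proves (10). Otherwise $sx/(2\mu_u)$, restricted to the remaining items, is admissible on them, because tight subsets have rank at least $s/2$. This again gives (10).

It remains to bound $\sum_{u<q}\mu_u$. Every tight subset of $D_1\cup\dots\cup D_{q-1}$ is liftable, by Lemma 2(c) with $v\in D_q$ and $h=\Gamma-1$.

Suppose $s\ge2\Gamma$. Let $K\subseteq\bigcup T_u$ be feasible, let $T_u$ be the last set that it meets, and suppose $|K|>\mathrm{rk}(T_u)$. Then $\theta(K)=d_v$ for some $v\in T_u$. At this $\theta$, each $i\in K\setminus T_u$ weighs $a_v+(g_v-g_i)/\Gamma\ge2z_u$, so it is at least as heavy as every item of $T_u$. The $\mathrm{rk}(T_u)+1$ lightest items of $T_u$ would then be feasible, which is impossible. So $\bigcup T_u$ is empty or tight, with rank $\max_u\mathrm{rk}(T_u)$. Hence $\sum\mu_u\le3s$.

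Suppose $s=\Gamma$. For each $k<3\Gamma$, consider the nonempty sets $T_u$ of rank $k$. Keep the first of them whole, and delete from each of the others its $\Gamma-1$ items of largest deviation. Let $K$ be a feasible subset of the resulting union, and let $T_u$ be the last set that it meets. Replace the items of $K\setminus T_u$ by deleted items of $T_u$. This does not increase $f$: both the old and the new items are among the $\Gamma$ largest deviations of their sets, and the new ones have smaller $a_j+d_j$. So the union has rank $k$ and is tight. Summing over $k$ gives $\sum\mu_u\le9\Gamma^2+\Gamma\sum p_u\le10\Gamma^2$.

In both cases, (10) gives the required bound. ■

**Proof of Theorem 1.** The lower bounds, including (iii), follow from Propositions 1 and 2.

For the upper bounds, let $x\in Q$ and scale $\pi$ so that its maximum over $S$ is 1. The items with $\pi_j\le1/n$ contribute at most 1 to $\pi x$. For $1\le i\le\lceil\log_2n\rceil$, the items with $2^{-i}<\pi_j\le2^{1-i}$ form a set of rank less than $2^i$. Proposition 4 therefore gives

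$$\pi x=O\big((\Gamma+\Phi)\log^{5/2}n\big), \tag{11}$$

and $\pi x=O(\Phi\log^{5/2}n)$ if $b\le n^c$. This proves (ii).

Averaging the rows of (1) shows that $(\Gamma/n)x$ lies in the linear relaxation of the ordinary knapsack $\sum_j(a_j+d_j)y_j\le b$. The binary solutions of this knapsack lie in $S$, and its relaxation has gap at most 2. Hence $\pi x\le2n/\Gamma$. Finally,

$$(n/\Gamma)^{1/3}=(\sqrt n/\Gamma)^{2/3}\,\Gamma^{1/3}\le\sqrt n/\Gamma+\Gamma,$$

so the smaller of $2n/\Gamma$ and (11) is $O(\Psi\log^{5/2}n)$. This proves (i). ■

## 4. Concluding Remarks

We have determined the worst-case strength of sequentially up-lifted minimal cover inequalities for (RKP), up to a constant factor when $\Gamma\ge\sqrt n$ and up to polylogarithmic factors in general. The lower bounds hold with all covers and all orders present at once. Faster lifting or better separation within this family therefore cannot remove them.

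The loss does not come from the disjunctive representation. In each nonempty knapsack set of that representation, fix the items that do not fit to zero and take the linear relaxation. Each relaxation has gap at most 2. So does the convex hull of their union, which has a compact formulation by [3]. This supports the suggestion in [9] to use the disjunction directly.

The exact logarithmic factors remain open. Our lower bounds also do not cover down-lifting or general simultaneous lifting, and it would be interesting to know whether either reduces the gap to a constant.
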